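\documentclass[aps,secnumarabic,nobalancelastpage,amsmath,amssymb,nofootinbib]{revtex4}

\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}

\begin{document}
\title{A Short Proof of the Quantitative Nullity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lang's sharp first order estimate for an off-diagonal block of the inverse of a nearly banded matrix is derived directly from the max-min formula for singular values, with an explicit remainder. The same proof is applied to bounded invertible operators on Hilbert spaces whose upper left block has a finite-dimensional kernel. The estimate is also extended to small perturbations of an invertible matrix whose off-diagonal block has nonzero rank.
\end{abstract}

\maketitle

\section{Introduction}
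By the Nullity Theorem, a block $B$ of an invertible matrix $K$ and the complementary block $C$ of $K^{-1}$ have kernels of equal dimension. This explains why the inverse of a matrix of bandwidth $p$, although usually full, can be stored cheaply: its off-diagonal blocks have rank at most $p$. If the entries outside the band are only small, then $C$ is only close to rank $p$, and the distance is the singular value $\sigma_{p+1}(C)$. In answer to a question of Strang, Lang \cite[Theorem 3.4]{Lang} found the worst value of $\sigma_{p+1}(C)/\|B\|$ to leading order, when $B$ is small and the matrix with $B=0$ is invertible.

Lang's argument is the only earlier proof that we know. It replaces $C$ by its best approximation of rank $p$, inverts the modified matrix, and compares the blocks through several singular value decompositions. For sharpness it appeals to Brouwer's fixed point theorem. (That step needs more justification, since $B=0$ is already a fixed point of the map used there.) In related work, Bini, Massei and Robol \cite[Lemma 3.3]{BMR} compare the singular values of $B$ and $C$ by the Schur complement formula. They require square diagonal blocks, which is the case $p=0$. One could also approach the theorem through first order expansions of vanishing singular values \cite{Soderstrom}, but would then need those expansions with a remainder uniform in $B$.

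Our proof uses only the two linear equations that define $C$ and the max-min formula. The upper bound is one chain of inequalities, and the lower bound comes from an explicit $B$ of rank one. Nothing is expanded, so the remainder is explicit. The proof is complete at the end of Section \ref{sec:main}. The two sections after it give consequences for operators and for a question left open in \cite{Lang}.

\section{The nullity theorem}
Matrices are real, norms are Euclidean or spectral, and singular values are listed in decreasing order. Fix $n,m\geq1$ and $p\geq0$, and put $M=n+p+m$. Following \cite{Lang}, we partition an invertible $M\times M$ matrix and its inverse as
\[
K=\begin{pmatrix}A&B\\G&D\end{pmatrix},\qquad
K^{-1}=\begin{pmatrix}E&C\\H&F\end{pmatrix},
\]
where $A$ is $n\times(n+p)$, $D$ is $(m+p)\times m$, and $C$ is $(n+p)\times(m+p)$. The vector $Cy$ is the upper part of the solution of $K\binom{x}{z}=\binom{0}{y}$. Thus $x=Cy$ if and only if there is a $z$ with
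\begin{equation}\label{system}
Ax+Bz=0,\qquad Gx+Dz=y.
\end{equation}

The classical theorem is due to Gustafson \cite{Gustafson} and to Fiedler and Markham \cite{FM}; see also \cite{SN}.
\begin{thm}
$\dim\ker C=\dim\ker B$.
\end{thm}
Indeed, setting $x=0$ in \eqref{system} gives $\ker C=D(\ker B)$, and $D$ is injective on $\ker B$ because $K$ is injective. If $K$ has bandwidth $p$, then $B=0$ and so $C$ has rank $p$. This correspondence between kernels is the standard proof, found for instance in \cite{Woerdeman}. We will follow it, but allow $x$ to be nonzero.

\section{The main theorem}\label{sec:main}
Let $B$ vary while $A$, $G$ and $D$ stay fixed. As in \cite{Lang}, we assume that
\[
K_0=\begin{pmatrix}A&0\\G&D\end{pmatrix}
\]
is invertible. Then $A$ has independent rows and $D$ has independent columns. Hence $\dim\ker A=p$, and the smallest singular values
\begin{equation}\label{ad}
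a=\sigma_n(A)=\min_{w\perp\ker A,\ \|w\|=1}\|Aw\|,\qquad
d=\sigma_m(D)=\min_{\|v\|=1}\|Dv\|
\end{equation}
are positive. Put $g=\|G\|$. We call $\epsilon>0$ \emph{admissible} for $K_0$ if $\epsilon\|K_0^{-1}\|<1$ and $g\epsilon<ad$. Every sufficiently small $\epsilon$ is admissible. Since $\|K-K_0\|=\|B\|$, the first condition makes $K$ invertible whenever $\|B\|\leq\epsilon$.

Our one tool is the Courant--Fischer max-min formula \cite{HJ},
\begin{equation}\label{maxmin}
\sigma_{p+1}(C)=\max_{\dim Y=p+1}\ \min_{0\neq y\in Y}\frac{\|Cy\|}{\|y\|},
\end{equation}
where $Y$ runs over subspaces of the domain of $C$.

\begin{lem}\label{upper}
If $K$ is invertible and $g\|B\|<ad$, then $\sigma_{p+1}(C)\leq\|B\|/(ad-g\|B\|)$.
\end{lem}
\begin{proof}
The condition $Cy\perp\ker A$ consists of $p$ linear equations, so every subspace $Y$ of dimension $p+1$ contains a solution $y\neq0$. Put $x=Cy$ and take $z$ as in \eqref{system}. Then
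\[
ad\|x\|\leq d\|Ax\|=d\|Bz\|\leq\|B\|\,\|Dz\|=\|B\|\,\|y-Gx\|\leq\|B\|\,(\|y\|+g\|x\|).
\]
Thus $\|Cy\|/\|y\|\leq\|B\|/(ad-g\|B\|)$, and \eqref{maxmin} gives the claim.
\end{proof}

To obtain Lang's theorem, it remains to find a $B$ that nearly attains this bound.

\begin{thm}\label{main}
If $K_0$ is invertible and $\epsilon$ is admissible, then
\begin{equation}\label{estimate}
\frac1{ad}\leq\sup_{0<\|B\|\leq\epsilon}\frac{\sigma_{p+1}(C)}{\|B\|}\leq\frac1{ad-g\epsilon}.
\end{equation}
In particular, as $\epsilon\to0$,
\[
\sup_{0<\|B\|\leq\epsilon}\frac{\sigma_{p+1}(C)}{\|B\|}=\frac1{\sigma_n(A)\,\sigma_{M-n-p}(D)}+O(\epsilon).
\]
\end{thm}
\begin{proof}
The lemma gives the upper bound. For the lower bound, let $w$ and $v$ attain the minima in \eqref{ad}. For $0<t\leq\epsilon/a$ take
\[
B=t\,(Aw)v^{T},\qquad\text{so that}\quad\|B\|=ta.
\]
For $x$ in the $(p+1)$-dimensional space $\ker A\oplus\mathrm{span}(w)$, put
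\[
z=-\frac{\langle x,w\rangle}{t}\,v,\qquad y=Gx+Dz.
\]
Then $Ax=\langle x,w\rangle Aw=-Bz$, so \eqref{system} holds and $Cy=x$. The linear map $x\mapsto y$ is therefore injective, and its image $Y$ has dimension $p+1$. On $Y$ we have $\|y\|\leq(g+d/t)\|x\|=(g+d/t)\|Cy\|$. By \eqref{maxmin},
\[
\frac{\sigma_{p+1}(C)}{\|B\|}\geq\frac1{ta\,(g+d/t)}=\frac1{a(d+gt)}.
\]
Now let $t\to0$.
\end{proof}

The statement printed in \cite{Lang} has $\sigma_p(A)$ in place of $\sigma_n(A)$. This is a misprint: the last line of the proof there has $\sigma_n(A)$, as above.

The upper bound in \eqref{estimate} can be attained. For $n=m=1$ and any $a,d,g>0$, the choice
\[
K=\begin{pmatrix}a&0&\epsilon\\0&gI_p&0\\g&0&d\end{pmatrix}
\qquad\text{gives}\qquad
C=\begin{pmatrix}0&-\epsilon/(ad-g\epsilon)\\g^{-1}I_p&0\end{pmatrix},
\]
so that $\sigma_{p+1}(C)/\|B\|=1/(ad-g\epsilon)$ for all small $\epsilon$.

\section{Extension to Infinite Dimensions}
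The exact Nullity Theorem holds in arbitrary vector spaces \cite{Kulkarni}, and \cite[Section 4]{Lang} discusses a first order upper bound for Green's functions. The only dimension counted in our proof is that of $\ker A$. For bounded operators, both halves of the estimate therefore carry over. We do not treat unbounded operators.

Let $\mathcal X,\mathcal Z,\mathcal U,\mathcal Y$ be nonzero Hilbert spaces, real or complex, with inner products linear in the first argument. Let $K_0$ and $K$ be bounded operators from $\mathcal X\oplus\mathcal Z$ to $\mathcal U\oplus\mathcal Y$, with blocks as before. Define $a$ and $d$ by \eqref{ad} with infima in place of minima, and $\sigma_{p+1}(C)$ by \eqref{maxmin} with a supremum in place of the maximum. For compact $C$ this is the usual singular value.

\begin{thm}
If $K_0$ has a bounded inverse and $\dim\ker A=p<\infty$, then $a,d>0$, and \eqref{estimate} holds for every admissible $\epsilon$.
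\end{thm}
\begin{proof}
Since $K_0$ is onto, $A$ maps $(\ker A)^\perp$ bijectively onto $\mathcal U$, so $a>0$ by the open mapping theorem. Since $K_0$ is bounded below, so is $D$, and $d>0$. The proof of Lemma \ref{upper} applies without change. For the lower bound, take any unit vectors $w\perp\ker A$ and $v\in\mathcal Z$, and put $B=t\langle\,\cdot\,,v\rangle Aw$ with $0<t\leq\epsilon/\|Aw\|$. The proof of Theorem \ref{main} gives
\[
\frac{\sigma_{p+1}(C)}{\|B\|}\geq\frac1{\|Aw\|\,(\|Dv\|+gt)}.
\]
Let $t\to0$, and take the supremum over $w$ and $v$.
\end{proof}

\section{Lang's Open Question}
We return to matrices. Lang \cite[Section 5]{Lang} asks for an estimate of $\sigma_{p+k+1}(C)/\sigma_{k+1}(B)$ when $B$ is close to a matrix of rank $k$. For $p=0$ and an invertible diagonal block, bounds are given in \cite[Lemma 3.3]{BMR}. For any $p$, the question reduces to Theorem \ref{main} once we eliminate $k$ unknowns from \eqref{system}.

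Fix an $n\times m$ matrix $B_k$ of rank $k$, where $1\leq k<\min(n,m)$. Write its singular value decomposition as $B_k=U_1\Sigma V_1^T$, where $\Sigma$ is $k\times k$ and $(U_1\ U)$ and $(V_1\ V)$ are orthogonal matrices. Consider
\[
B=B_k+UB'V^T,\qquad\|B'\|\leq\sigma_k(B_k),
\]
so that $\sigma_{k+1}(B)=\|B'\|$. Every $B$ of rank at least $k$ has this form, with $B_k$ obtained by truncating its singular value decomposition. Put
\[
A'=U^TA,\qquad D'=DV,\qquad G'=G-DV_1\Sigma^{-1}U_1^TA,\qquad
K'=\begin{pmatrix}A'&B'\\G'&D'\end{pmatrix},
\]
and let $K_0'$ be $K'$ with $B'=0$. Set $a'=\sigma_{n-k}(A')$, $d'=\sigma_{m-k}(D')$ and $g'=\|G'\|$. We no longer assume that $K_0$ is invertible.

\begin{cor}
Suppose that $K$ is invertible when $B=B_k$. Then $K_0'$ is invertible, and for every $\epsilon\leq\sigma_k(B_k)$ that is admissible for $K_0'$,
\[
\frac1{a'd'}\leq\sup_{0<\|B'\|\leq\epsilon}\frac{\sigma_{p+k+1}(C)}{\sigma_{k+1}(B)}\leq\frac1{a'd'-g'\epsilon}.
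\]
\end{cor}
\begin{proof}
Write $z=V_1z_1+Vz'$, so that $Bz=U_1\Sigma z_1+UB'z'$. Then \eqref{system} is equivalent to
\[
z_1=-\Sigma^{-1}U_1^TAx,\qquad A'x+B'z'=0,\qquad G'x+D'z'=y.
\]
Taking $y=0$ shows that the square matrix $K'$ is invertible exactly when $K$ is. In particular, $K_0'$ is invertible. Taking $y$ arbitrary shows that $C$ is also the upper right block of $(K')^{-1}$. Apply Theorem \ref{main} to $K'$, with $(n,m,p)$ replaced by $(n-k,m-k,p+k)$.
\end{proof}

Thus the leading constant $1/(a'd')$ depends on $B_k$ only through its left and right kernels. The first $k$ singular values of $B$ affect only the remainder and the permitted range of $\epsilon$.

\section{Conclusion}
The two equations \eqref{system} that prove the Nullity Theorem also prove its quantitative form. Taking norms in them gives the upper bound, and solving them for a block of rank one gives the lower bound. This yields Lang's theorem with the explicit remainder in \eqref{estimate}. The problem is due to Strang, and the formulation and the leading constant are due to Lang.

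\begin{thebibliography}{9}
\bibitem{Lang} R. Lang. The inverse of a nearly-banded matrix. arXiv:0812.0172 (2008).
\bibitem{BMR} D. A. Bini, S. Massei and L. Robol. Efficient cyclic reduction for QBDs with rank structured blocks. arXiv:1601.00861 (2016).
\bibitem{Soderstrom} T. S\"oderstr\"om. Perturbation results for singular values. Technical Report 1999-001, Uppsala University, 1999.
\bibitem{Gustafson} W. H. Gustafson. A note on matrix inversion. Linear Algebra Appl. 57 (1984), 71--73.
\bibitem{FM} M. Fiedler and T. L. Markham. Completing a matrix when certain entries of its inverse are specified. Linear Algebra Appl. 74 (1986), 225--237.
\bibitem{SN} G. Strang and T. Nguyen. The interplay of ranks of submatrices. SIAM Rev. 46 (2004), 637--646.
\bibitem{Woerdeman} H. J. Woerdeman. A matrix and its inverse: revisiting minimal rank completions. arXiv:math/0608130 (2006).
\bibitem{HJ} R. A. Horn and C. R. Johnson. Topics in Matrix Analysis, Section 3.1. Cambridge University Press, 1991.
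\bibitem{Kulkarni} S. H. Kulkarni. The null space theorem. Linear Algebra Appl. 472 (2015), 97--105.
\end{thebibliography}

\end{document}
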